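\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Iodd}{I_{\mathrm{odd}}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\bf A short derivation of the first two moments of the\\ order picking time under random storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engels, Adan, Boxma and Resing expressed the first two moments of the picking time in a single-block warehouse with random storage through the probability generating function of the order size. They did so separately for return, midpoint, largest gap and S-shaped routing. We give one short proof for all four heuristics, valid for any order size distribution and any item picking time with finite second moments. Once the set of occupied aisles is fixed, the four route lengths have the same form, and the multinomial theorem supplies every expectation that is needed. The method also recovers the individual terms of the original formulas and corrects three of them, as printed in the first arXiv version.
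\end{abstract}

\section{Introduction}\label{sec:intro}
In a manual warehouse a picker collects an order by walking along a route that is prescribed by a simple rule. The duration $T$ of this tour acts as a service time. Queueing approximations of the delay of an order therefore require $\E[T^2]$ as well as $\E[T]$.

\citet{E22a} computed both moments for a single-block warehouse with random storage and a general order size $M$. Their Theorems 5.1, 5.3, 5.6 and 5.9 treat return, midpoint, largest gap and S-shaped routing. In each case they expand $T^2$ and evaluate the terms one at a time, using twenty auxiliary statements in total. Much of this work concerns the dependence between the order size, the outermost occupied aisles, the parity of the number of occupied aisles, and the distances walked inside the aisles.

We obtain the two moments in the same generality from three elementary lemmas. The simplification has three sources.
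\begin{enumerate}
\item Given the set of occupied aisles, each heuristic walks a fixed distance and, in some of these aisles, walks everything except one gap. Only the number of such aisles and the kind of gap matter, so one calculation serves all four heuristics.
\item The occupied set determines the outermost aisles and the parity, while the law of the contents of the occupied aisles depends only on its size. No separate joint distributions are needed.
\item Given their numbers of items, the aisles are independent. This yields a product rule for expectations, which also covers every interaction with $M$.
\end{enumerate}
The only outside result we use is the classical representation of uniform spacings by exponential random variables.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} describes the model and the common form of the routes. The lemmas are in Section~\ref{sec:prelim} and the theorem is in Section~\ref{sec:results}. Their complete proofs form Appendices~\ref{app:prelim} and~\ref{app:results}. Section~\ref{sec:compare} and Appendix~\ref{app:compare} make a term-by-term comparison with the original formulas; the theorem does not depend on them.

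\section{Literature review}\label{sec:lit}
For a survey of order picking we refer to \citet{dK07}. Mean route lengths were approximated by \citet{H93} and computed exactly, for a particular order model, by \citet{DR17}. \citet{CT99} connected S-shaped routing with the occupancy problem and used approximate moments in a queueing model.

The closest work is \citet{E22a}, whose model and notation we adopt. We write (E$n$) for equation ($n$) of its first arXiv version. According to its abstract, the journal version \citep{E24} covers three heuristics. We have not seen its full text, and our comparisons concern the arXiv version only. \citet{E22b} found the Laplace--Stieltjes transform of $T$ for return routing with Poisson order sizes, in which case the aisles are independent.

Several of our ingredients are known. Lemma~\ref{lem:product} is an integrated form of the multinomial generating function (E5), and it takes the place of the Poisson independence used by \citet{E22b}. Writing occupancy probabilities as finite differences is classical \citep{JK77}. For several S-shaped terms, \citet{E22a} already sum over the occupied set, and they obtain some interactions with $M$ by conditioning on $M$. The kernels for the last and the largest gap in Lemma~\ref{lem:gap} correspond to their Lemmas 4.6 and 4.8, and like them we reach the largest gap through the representation in \citet{P65}. What we add is the common form \eqref{eq:common} and its combination with the product rule, which together remove the case-by-case analysis.

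\section{The warehouse model}\label{sec:model}
There are $k\ge1$ parallel aisles of length $l$, spaced $w_a$ apart, between a front and a back cross-aisle. The picker starts and ends at the front of aisle $1$ and walks at speed $v$. An order has $M$ items, and $P_M(x)=\E[x^M]$. Given $M$, the item locations are independent and uniform on $\{1,\dots,k\}\times[0,1]$, where the second coordinate is the distance from the front as a fraction of $l$. The item picking times $P_1,P_2,\dots$ are independent copies of $P\ge0$, independent of $M$ and of the locations.

Let $N_i$ be the number of items in aisle $i$ and $I_i=\one\{N_i>0\}$. The set of occupied aisles is $\I=\{i:N_i>0\}$. It has size $J$, minimum $k^-$ and maximum $k^+$, and we put $\Iodd=\one\{J\text{ is odd}\}$. With $a=2l/v$ and $b=2w_a/v$, the total picking time is
\begin{equation}\label{eq:T}
T=\sum_{h=1}^M P_h+R,\qquad R=aW+b(k^+-1).
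\end{equation}
Here $R$ is the travel time and $2lW$ is the distance walked inside the aisles.

\subsection{Routing heuristics}
The items in aisle $i$ cut $[0,1]$ into $N_i+1$ \emph{gaps}. Let $D_i$ be the length of the largest one, and let $A_i$ be the position of the item furthest from the front. Let $A_i^f$ and $A_i^b$ be the depths of the furthest items in the front and back halves, each measured from its own cross-aisle as a fraction of $l/2$. An empty aisle or half-aisle has depth $0$. The heuristics, as defined in (E1)--(E4), are
\begin{align*}
\text{return:}\quad&W=\sum_{i=1}^kA_i,&
\text{midpoint:}\quad&W=1+\sum_{k^-<i<k^+}\tfrac12(A_i^f+A_i^b),\\
\text{S-shaped:}\quad&W=\lfloor J/2\rfloor+\Iodd A_{k^+},&
\text{largest gap:}\quad&W=1+\sum_{k^-<i<k^+}(1-D_i).
\end{align*}

Observe that $1-A_i$ is the length of the \emph{last} gap. Similarly, $1-\frac12(A_i^f+A_i^b)$ is the length of the \emph{middle} gap, the one containing $\frac12$. Let $C_i$ be the length of the gap named in Table~\ref{tab:routes}, and put $Y_i=1-C_i$, so that $Y_i=0$ in an empty aisle. Then all four heuristics read
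\begin{equation}\label{eq:common}
W=c_J+\sum_{i\in\I'}Y_i,
\end{equation}
where $\I'$ is a subset of $\I$ that is determined by $\I$ and has $q_J$ elements.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|l|l}
Heuristic & $c_j$ & $q_j$ & Gap & $\I'$\\\hline
Return & $0$ & $j$ & last & $\I$\\
Midpoint & $1$ & $\max(j-2,0)$ & middle & $\I\setminus\{k^-,k^+\}$\\
Largest gap & $1$ & $\max(j-2,0)$ & largest & $\I\setminus\{k^-,k^+\}$\\
S-shaped & $\lfloor j/2\rfloor$ & $j\bmod 2$ & last & $\{k^+\}$ if $J$ is odd, else $\emptyset$
\end{tabular}
\caption{The four heuristics in the form \eqref{eq:common}.}\label{tab:routes}
\end{table}

\noindent\textbf{Remark:} We allow $M=0$. In that case we set $k^\pm=0$ and read \eqref{eq:T} literally, in agreement with (E7). To have $T=0$ for empty orders instead, omit the terms $j=0$ in Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}
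We need one fact about the occupied set, one about a single aisle, and one rule for combining aisles. The proofs are in Appendix~\ref{app:prelim}.

\subsection{The furthest occupied aisle}
The first fact follows by counting the subsets with a given maximum.

\begin{lemma}\label{lem:max}
For $0\le j\le k$, the maximum of a uniformly chosen $j$-element subset of $\{1,\dots,k\}$, with $\max\emptyset=0$, has mean and variance
\[
\kappa_j=\frac{j(k+1)}{j+1},\qquad \sigma_j^2=\frac{j(k+1)(k-j)}{(j+1)^2(j+2)}.
\]
\end{lemma}

\subsection{The gaps in one aisle}
Write $\E_n$ for the expectation in an aisle that holds $n$ independent uniform items. We express the moments of a gap as mixtures of the powers $x^n$, because this is the form that the multinomial theorem can sum.

\begin{lemma}\label{lem:gap}
Let $C$ be the length of the last, middle or largest gap. For $n\ge0$ and $r=1,2$,
\[
\E_n[C^r]=\int_0^1x^ng_r(x)\,\dx x,
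\]
where $g_1$ and $g_2$ are the following probability densities on $(0,1)$:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c}
\text{Gap}&g_1(x)&g_2(x)\\\hline
\text{last}&1&2(1-x)\\
\text{middle}&2\cdot\one\{x>\frac12\}&4(1-x)\one\{x>\frac12\}+2\min(x,1-x)\\
\text{largest}&-\log(1-x)&x\int_x^1y^{-2}\log^2(1-y)\,\dx y
\end{array}
\]
\end{lemma}

\subsection{A product rule for the aisles}
Let $X$ be a bounded function of the set of item positions in one aisle. Suppose that a finite signed measure $\mu$ on $[0,1]$ satisfies $\E_n[X]=\int x^n\mu(\dx x)$ for all $n\ge0$, where $0^0=1$. We then say that $X$ \emph{has operator} $L$, where
\[
(Lf)(y)=\int f(y+x)\,\mu(\dx x)
\]
for bounded measurable $f$. Such operators commute by Fubini's theorem. Point masses at $0$ and $1$, together with Lemma~\ref{lem:gap}, give the following list.
\begin{equation}\label{eq:list}
\renewcommand{\arraystretch}{1.35}
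\begin{array}{c|c|l}
X&L&(Lf)(y)\\\hline
1-I_i&1&f(y)\\
1&S&f(y+1)\\
I_i&\Delta&f(y+1)-f(y)\\
Y_i&\alpha&f(y+1)-\int_0^1g_1(x)f(y+x)\,\dx x\\
Y_i^2&\beta&f(y+1)-\int_0^1\big(2g_1(x)-g_2(x)\big)f(y+x)\,\dx x
\end{array}
\end{equation}
Assume $\E[M]<\infty$. For $0\le y\le k$ put $G(y)=P_M(y/k)$ and $G_*(y)=(y/k)P_M'(y/k)$. If $L$ is a linear combination of products of at most $k$ operators, define
\[
\br{L}=(LG)(0),\qquad \br{L}_*=(LG_*)(0).
\]
Although the aisles are in general dependent, their operators multiply.

\begin{lemma}\label{lem:product}
If $X_i$ is a function of aisle $i$ with operator $L_i$, for $i=1,\dots,k$, then
\[
\E[X_1\cdots X_k]=\br{L_1\cdots L_k},\qquad \E[MX_1\cdots X_k]=\br{L_1\cdots L_k}_*.
\]
\end{lemma}

\section{Results}\label{sec:results}
We can now state the moments for the four heuristics at once.

\begin{theorem}[Return, midpoint, largest gap and S-shaped routing]\label{thm:main}
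In the model of Section~\ref{sec:model}, take $c_j$, $q_j$ and the gap from any row of Table~\ref{tab:routes}. Put $t_j=ac_j+b(\kappa_j-1)$ and
\begin{align}
Q_1&=\sum_{j=0}^k\binom kj\Big[t_j\Delta^j+aq_j\,\alpha\Delta^{j-1}\Big],\label{eq:Q1}\\
Q_2&=\sum_{j=0}^k\binom kj\Big[(t_j^2+b^2\sigma_j^2)\Delta^j+aq_j(2t_j\alpha+a\beta)\Delta^{j-1}+a^2q_j(q_j-1)\,\alpha^2\Delta^{j-2}\Big].\label{eq:Q2}
\end{align}
Terms with a negative power of $\Delta$ have coefficient zero and are omitted. If $\E[M]$ and $\E[P]$ are finite, then
\begin{equation}\label{eq:ET}
\E[T]=\E[M]\E[P]+\br{Q_1}.
\end{equation}
If $\E[M^2]$ and $\E[P^2]$ are finite, then
\begin{equation}\label{eq:ET2}
\E[T^2]=\E[M(M-1)]\E[P]^2+\E[M]\E[P^2]+2\E[P]\br{Q_1}_*+\br{Q_2}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:results}, fixes $\I$, expands the square of the travel time using \eqref{eq:common}, and applies Lemma~\ref{lem:product} to the four kinds of terms that arise.

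The formulas are explicit in $P_M$. Indeed, put
\[
d_j(y)=(\Delta^jG)(y)=\sum_{h=0}^j(-1)^{j-h}\binom jhP_M\Big(\frac{y+h}{k}\Big).
\]
By \eqref{eq:list}, the four brackets that occur are
\begin{align*}
\br{\Delta^j}&=d_j(0),\\
\br{\alpha\Delta^{j-1}}&=d_{j-1}(1)-\int_0^1g_1(x)d_{j-1}(x)\,\dx x,\\
\br{\beta\Delta^{j-1}}&=d_{j-1}(1)-\int_0^1\big(2g_1(x)-g_2(x)\big)d_{j-1}(x)\,\dx x,\\
\br{\alpha^2\Delta^{j-2}}&=d_{j-2}(2)-2\int_0^1g_1(x)d_{j-2}(1+x)\,\dx x+\int_0^1\!\!\int_0^1g_1(x)g_1(y)d_{j-2}(x+y)\,\dx x\,\dx y.
\end{align*}
For the starred brackets, replace $P_M(x)$ by $xP_M'(x)$.

\begin{example}[Geometric order sizes]
Let $P_M(x)=x/(18-17x)$, $kl=100$\,m and $w_a=2.5$\,m, and take $v=0.83$\,m/s and $\E[P]=5$\,s as in \citet{E22b}. For $k=2$, formula \eqref{eq:ET} gives $283.27$\,s for return routing, $216.19$\,s for midpoint and largest gap routing, and $211.18$\,s for S-shaped routing. For $k=3$ and midpoint routing it gives $222.75$\,s. These values agree with Table~3 of \citet{E22a}.
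\end{example}

\section{Comparison with the original formulas}\label{sec:compare}
The theorems of \citet{E22a} present the same two moments as sums of named expectations. Each of these can also be read off from Lemma~\ref{lem:product}, as Appendix~\ref{app:compare} shows. For the first three heuristics this form avoids differences of high order, which is useful numerically when $k$ is large.

\begin{proposition}\label{prop:terms}
Let $\E[M]<\infty$. For every pair $Z,L$ in Table~\ref{tab:terms} we have $\E[Z]=\br{L}$ and $\E[MZ]=\br{L}_*$.
\end{proposition}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l|l}
$Z$ & $L$ & $\E[Z]$ & $\E[MZ]$\\\hline
$k^+$ & $kS^k-\sum_{h=0}^{k-1}S^h$ & (E7) & (E9)\\
$(k^+)^2$ & $k^2S^k-\sum_{h=0}^{k-1}(2h+1)S^h$ & (E7) &\\\hline
$A_i$ & $\alpha S^{k-1}$ & (E15) & (E33)\\
$A_i^2$ & $\beta S^{k-1}$ & (E15) &\\
$A_iA_{i'}$, $i\ne i'$ & $\alpha^2S^{k-2}$ & (E16) &\\
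$A_ik^+$ & $k\alpha S^{k-1}-\sum_{h=i}^{k-1}\alpha S^{h-1}$ & (E34) &\\\hline
$V$ & $\sum_{m=2}^{k-1}\omega_m\alpha\Delta^2S^{m-2}$ & (E42), (E53) & (E45)$^\dagger$, (E56)$^\dagger$\\
$Vk^+$ & $\sum_{m=2}^{k-1}\frac12(k+m+1)\omega_m\alpha\Delta^2S^{m-2}$ & (E44), (E55) &\\
$V^2$ & $\sum_{m=2}^{k-1}\omega_m\Delta^2\big(\beta S^{m-2}+(m-2)\alpha^2S^{m-3}\big)$ & (E43), (E54) &\\\hline
$J$ & $k\Delta S^{k-1}$ & (E26) & (E59)\\
$J^2$ & $k\Delta S^{k-1}+k(k-1)\Delta^2S^{k-2}$ & (E27) &\\
$Jk^+$ & $k^2\Delta S^{k-1}-\sum_{h=1}^{k-1}h\Delta S^{h-1}$ & (E60) &\\
$\Iodd$ & $S^k-e_k$ & (E29) & (E63)\\
$\Iodd J$ & $k\Delta e_{k-1}$ & (E61) &\\
$\Iodd k^+$ & $\sum_{h=1}^kh\Delta e_{h-1}$ & (E62) &\\
$\Iodd A_{k^+}k^+$ & $\sum_{h=1}^kh\alpha e_{h-1}$ & (E68)$^\dagger$ &\\
$\Iodd A_{k^+}$ & $\sum_{j\text{ odd}}\binom kj\alpha\Delta^{j-1}$ & (E65) & (E69)\\
$\Iodd A_{k^+}^2$ & $\sum_{j\text{ odd}}\binom kj\beta\Delta^{j-1}$ & (E66) &\\
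$\Iodd A_{k^+}J$ & $\sum_{j\text{ odd}}j\binom kj\alpha\Delta^{j-1}$ & (E67) &
\end{tabular}
\caption{The terms of the original theorems. Here $V=W-1$ for midpoint or largest gap routing, $\omega_m=(k-m)(m-1)$ and $e_h=\frac12\big(S^h+(2-S)^h\big)$. In the rows with $V$, the operators $\alpha,\beta$ belong to the middle or largest gap; elsewhere they belong to the last gap. Terms with coefficient zero are omitted.}\label{tab:terms}
\end{table}

Multiplying out the operators gives the formulas listed in the last two columns, after an integration by parts in the case of (E33). The midpoint formulas are written there in terms of half-aisles: (E43) equals $4\E[V^2]$, and the upper limit in (E44) is to be read as $k-1$.

\medskip
\noindent\textbf{Remark:} The three entries marked $\dagger$ need correction, and Proposition~\ref{prop:terms} gives their correct values.
\begin{itemize}
\item Formulas (E45) and (E56) rely on (E40) and (E51) for the number of items in an outermost occupied aisle, where those identities fail. Take $k=M=3$ and $F=\{k^-=1,k^+=3\}$, and let $N_1^b$ count the items in the back half of aisle $1$. All three aisles are occupied with probability $2/9$, so $\E[N_1^bA_2^f\one_F]=1/36$ and $\E[N_1(1-D_2)\one_F]=1/18$. The two identities give $0$ and $1/3$. In addition, the factor $2m-1$ in (E45) counts the other interior half-aisles and should be $2m-3$.
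\item The first sum in (E68) has the wrong sign. For $k=M=1$ it gives $-1/2$ instead of $1/2$.
\end{itemize}

\section{Conclusion}
Under random storage in a single block, the four heuristics differ only in two integer sequences and the choice of a gap. Their first two moments therefore follow from one calculation. That calculation applies unchanged to any other rule of the form \eqref{eq:common} that skips one of the three gaps. It does use the symmetry between aisles, which reduces the sum over all occupied sets to a sum over their $k+1$ possible sizes.

\appendix
\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
The case $j=0$ is trivial. For $j\ge1$, the maximum $H$ equals $h$ for $\binom{h-1}{j-1}$ of the subsets, and
\[
\sum_{h=j}^kh\binom{h-1}{j-1}=j\binom{k+1}{j+1},\qquad
\sum_{h=j}^kh(h+1)\binom{h-1}{j-1}=j(j+1)\binom{k+2}{j+2},
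\]
because the summands are $j\binom hj$ and $j(j+1)\binom{h+1}{j+1}$. Division by $\binom kj$ gives $\E[H]=\kappa_j$ and $\E[H(H+1)]=j(k+1)(k+2)/(j+2)$. Subtracting $\kappa_j(\kappa_j+1)$ from the latter gives $\sigma_j^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
\emph{Last gap.} It exceeds $t\in[0,1)$ with probability $(1-t)^n$. Hence $\E_n[C^r]=\int_0^1rt^{r-1}(1-t)^n\,\dx t$, and we substitute $x=1-t$.

\emph{Middle gap.} Write $C=U+U'$ for its parts before and after the midpoint. For $s,t\in[0,\frac12)$, the event $\{U>s,\,U'>t\}$ has probability $(1-s-t)^n$. Hence
\[
\E_n[U^r]=\int_0^{1/2}rt^{r-1}(1-t)^n\,\dx t,\qquad
\E_n[UU']=\int_0^{1/2}\!\!\int_0^{1/2}(1-s-t)^n\,\dx s\,\dx t=\int_0^1x^n\min(x,1-x)\,\dx x.
\]
By symmetry $\E_n[C]=2\E_n[U]$ and $\E_n[C^2]=2\E_n[U^2]+2\E_n[UU']$, which gives the claim.

\emph{Largest gap.} Let $\xi_0,\dots,\xi_n$ be independent standard exponential variables with sum $\Gamma$. The vector $(\xi_h/\Gamma)_h$ is independent of $\Gamma$ and is distributed as the vector of the $n+1$ gap lengths \citep[Section~4]{P65}. Also $\E[\Gamma^r]=(n+r)!/n!$, and $1-\exp(-\max_h\xi_h)$ is the maximum of $n+1$ independent uniform variables. Therefore
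\[
\frac{(n+r)!}{n!}\,\E_n[C^r]=\E\big[(\max_h\xi_h)^r\big]=(n+1)\int_0^1y^n\big(-\log(1-y)\big)^r\,\dx y.
\]
For $r=1$ this is the claim. For $r=2$, insert $y^n/(n+2)=y^{-2}\int_0^yx^{n+1}\,\dx x$ and interchange the integrals, whose integrand is nonnegative.

In each case $g_r\ge0$, and taking $n=0$ shows that $g_r$ has integral $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $\mu_i$ be the measure of $L_i$. Given $N_1,\dots,N_k$, the positions within the aisles are independent and uniform. By the multinomial theorem,
\begin{align*}
\E[X_1\cdots X_k\mid M=m]
&=\sum_{n_1+\dots+n_k=m}\frac{m!\,k^{-m}}{n_1!\cdots n_k!}\prod_{i=1}^k\int x_i^{n_i}\mu_i(\dx x_i)\\
&=\int_{[0,1]^k}\Big(\frac{x_1+\dots+x_k}{k}\Big)^m\mu_1(\dx x_1)\cdots\mu_k(\dx x_k).
\end{align*}
Multiply by $\Prob(M=m)$ or by $m\Prob(M=m)$, and sum over $m$. These weights are summable, the integrand lies in $[0,1]$ and the measures are finite, so we may sum under the integral. The integrand becomes $G(x_1+\dots+x_k)$ or $G_*(x_1+\dots+x_k)$, as required.
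\end{proof}

\section{Proof for Section~\ref{sec:results}}\label{app:results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $M$ and the locations, $R$ is fixed, while $\sum_{h\le M}P_h$ has mean $M\E[P]$ and second moment $M(M-1)\E[P]^2+M\E[P^2]$. So it suffices to show that
\begin{equation}\label{eq:goal}
\E[R]=\br{Q_1},\qquad \E[MR]=\br{Q_1}_*,\qquad \E[R^2]=\br{Q_2}.
\end{equation}
Fix a set $B$ of $j$ aisles, and let
\[
\chi=\one\{\I=B\}=\prod_{i\in B}I_i\prod_{i\notin B}(1-I_i).
\]
Since $Y_iI_i=Y_i$, Lemma~\ref{lem:product} and the list \eqref{eq:list} give, for distinct $i,i'\in B$,
\[
\E[\chi]=\br{\Delta^j},\quad
\E[\chi Y_i]=\br{\alpha\Delta^{j-1}},\quad
\E[\chi Y_i^2]=\br{\beta\Delta^{j-1}},\quad
\E[\chi Y_iY_{i'}]=\br{\alpha^2\Delta^{j-2}}.
\]
By \eqref{eq:T} and \eqref{eq:common}, on $\{\I=B\}$ we have $R=\tau_B+a\sum_{i\in B'}Y_i$. Here $\tau_B=ac_j+b(\max B-1)$ is a constant and $B'$ is a fixed subset of $B$ with $q_j$ elements. Hence
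\begin{align*}
\E[\chi R]&=\big\langle\tau_B\Delta^j+aq_j\,\alpha\Delta^{j-1}\big\rangle,\\
\E[\chi R^2]&=\big\langle\tau_B^2\Delta^j+aq_j(2\tau_B\alpha+a\beta)\Delta^{j-1}+a^2q_j(q_j-1)\,\alpha^2\Delta^{j-2}\big\rangle.
\end{align*}
By the second identity of Lemma~\ref{lem:product}, $\E[\chi MR]$ is the first of these brackets with a star. By Lemma~\ref{lem:max}, the averages of $\tau_B$ and $\tau_B^2$ over the $\binom kj$ sets $B$ are $t_j$ and $t_j^2+b^2\sigma_j^2$. Summing over $B$ and $j$ gives \eqref{eq:goal}.
\end{proof}

\section{Proof for Section~\ref{sec:compare}}\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:terms}]
We write each $Z$ as a linear combination of products over the aisles and apply Lemma~\ref{lem:product}. An unrestricted aisle contributes $S$, an occupied one $\Delta$, and an empty one $1$. This gives the rows for $A_i$, $A_i^2$, $A_iA_{i'}$, $J=\sum_iI_i$ and $J^2=J+\sum_{i\ne i'}I_iI_{i'}$ at once.

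For $k^+$, $(k^+)^2$, $A_ik^+$ and $Jk^+$, use
\[
k^+=k-\sum_{h=0}^{k-1}\one\{k^+\le h\},\qquad (k^+)^2=k^2-\sum_{h=0}^{k-1}(2h+1)\one\{k^+\le h\}.
\]
The indicator $\one\{k^+\le h\}$ contributes $S^h$. Multiplied by $A_i$ or $I_i$, it vanishes for $i>h$ and contributes $\alpha S^{h-1}$ or $\Delta S^{h-1}$ for $i\le h$.

For the rows with $V$, split according to $(k^-,k^+)$. There are $k-m$ pairs with $k^+-k^-=m$, and their average value of $k^+$ is $(k+m+1)/2$. Only $m\ge2$ contributes. The two outermost aisles give $\Delta^2$, and $V$ is the sum of the $Y_i$ over the $m-1$ unrestricted aisles between them.

The variable $(-1)^{I_i}=1-2I_i$ has operator $S-2\Delta=2-S$. Among $h$ given aisles, the indicator that an even number are occupied is $\frac12\big(1+\prod_i(-1)^{I_i}\big)$, so it contributes $e_h$. This gives the row for $\Iodd$. For $\Iodd J=\sum_iI_i\Iodd$, apply it to the $k-1$ aisles other than $i$. For $\Iodd k^+$ and $\Iodd A_{k^+}k^+$, split according to $k^+=h$ and apply it to the first $h-1$ aisles.

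The last three rows follow by summing $\E[\chi Y_i]$ and $\E[\chi Y_i^2]$ from Appendix~\ref{app:results}, and their starred versions, over the sets $B$ of odd size $j$. Here $i=\max B$, and the last row carries the extra factor $j$.
\end{proof}

\end{document}
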